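\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm,parskip}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{The Upper Value of Infinite-Horizon Mean-Field Linear-Quadratic Zero-Sum Stochastic Differential Games with Arbitrary Weights and Finite-Memory Linear Strategies}
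\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the upper value of an infinite-horizon mean-field linear-quadratic zero-sum stochastic differential game with arbitrary symmetric weights. The minimizer is assumed able to stabilize the system, and uses time-invariant linear strategies with a finite-dimensional memory of the state and of the opponent's controls. A strategy is admissible if it is stabilizing and the opponent's Riccati equations against it have a stabilizing solution. The fluctuation and the mean each obey a dichotomy. If the minimizer's own problem is convex, memory is useless and the value is a limit of stabilizing Riccati solutions, which the nested iteration computes. If it is not convex, admissible strategies exist exactly when an inertia condition holds at every frequency, and they then guarantee every cost bound. The same method settles deterministic output-feedback synthesis for any strict quadratic specification that is non-convex at some frequency: a stabilizing controller meets it if and only if it can be met at each frequency separately. The memory required can be exponential in the length of the data, and without memory the existence problem is NP-hard.
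\end{abstract}

\section{Introduction}

Linear-quadratic zero-sum stochastic differential games on an infinite horizon lead to algebraic Riccati equations (AREs) with an indefinite quadratic term. Closed-loop saddle points were characterized by stabilizing solutions of such equations in \cite{SYZ}, and by those of two coupled equations for mean-field dynamics in \cite{LSY}. A stabilizing solution can be computed by a nested iteration that solves a one-player ARE at each step. This iteration is due to Lanzon, Feng, Anderson and Rotkowitz \cite{LFAR}. It was carried over to stochastic $H_\infty$ control in \cite{DI}, and by Wang to games in which both players act on the diffusion \cite{W25} and to mean-field games \cite{W26}.

The convergence theorem of \cite{W26} has two hypotheses. One is a sign and detectability condition on the weights. The other is that a certain set $\cA$ is nonempty: the minimizer must have a stabilizing gain against which the maximizer's problem is well posed. This second hypothesis is the substance of the problem. A saddle point in the sense of \cite{SYZ,LSY} is compared only with deviations that keep the system stable, whereas a member of $\cA$ protects against every finite-energy control of the opponent. We ask when such protection exists for arbitrary weights, what it costs, and whether the nested iteration finds that cost.

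If the running cost is nonnegative while the maximizer is idle, this is $H_\infty$ control \cite{HP,DMS}, where static state feedback is known to suffice; see \cite{KPR} for the deterministic case. The standard synthesis method for a general quadratic performance index makes a semidefiniteness assumption of the same kind \cite{SGC}. Without it the problem is non-convex, even in the absence of noise. For deterministic games with an indefinite state weight, sufficient conditions are given in \cite{BES}. Inertia conditions appear in Helmersson's elimination lemma \cite{Hel}, which concerns the dissipation inequality. For indefinite weights that inequality does not imply stability. We know of no necessary and sufficient condition that covers the non-convex case.

Our main tool is an approximation theorem. It is classical that a stable transfer function can approximate any continuous function outside a frequency band, at the price of blowing up inside it; see \cite{BLP}. We show that if a quadratic constraint is non-convex on some band, however narrow, the blow-up can be kept inside the constraint. Causality then costs nothing. The contributions are the following.

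\begin{itemize}
\item \emph{Solvability and value for arbitrary weights} (Theorem \ref{thm:main}). Let the minimizer be able to stabilize the system, and let it use finite-memory linear strategies that observe the state and the opponent's past controls. We give a necessary and sufficient condition for an admissible strategy to exist, and we find the upper value. If this value is finite at a nonzero state, it is a limit of Riccati solutions computed by the nested iteration. The convex case is in substance $H_\infty$ theory. The new part is the non-convex case (Proposition \ref{prop:nonconvex}), where the criterion involves no Riccati equation.
\item \emph{Non-convex quadratic performance synthesis} (Theorem \ref{thm:output}). For deterministic plants with output feedback, a strict quadratic specification is either convex at every frequency, or is achievable exactly when it is achievable frequency by frequency. No rank or regularity assumption is needed.
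\item \emph{The role of memory} (Propositions \ref{prop:order} and \ref{prop:np}). Three-dimensional deterministic games can require memory exponential in the length of the data. Deciding whether an admissible memoryless strategy exists is NP-hard.
\end{itemize}

Section \ref{sec:pre} sets up the game and recalls standard facts. Section \ref{sec:main} proves the approximation theorem, treats the convex and non-convex cases, and combines them. Section \ref{sec:ex} contains the examples on memory.

\section{Preliminary}\label{sec:pre}

\subsection{Notation}
\begin{itemize}
\item $\mathbb S^n$ is the space of real symmetric matrices, ordered by $\succeq$ and $\succ$. For Hermitian $W$ we write $W[z]=z^*Wz$, and $\nu_-(W)$ is the number of negative eigenvalues.
\item The map $\lambda=(s-1)/(s+1)$ identifies the extended imaginary axis with the unit circle $\T$, and $s=\infty$ with $\lambda=1$. A function on $\T$ is called \emph{real} if $f(\bar\lambda)=\overline{f(\lambda)}$. A real polynomial in $\lambda$ is thus a stable, proper, real rational function of $s$.
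\item $H^2\subset L^2=L^2(i\R,d\omega/2\pi)$ consists of the Laplace transforms of functions in $L^2(0,\infty)$, and $\mathsf P_+$ is the orthogonal projection onto it. The functions $\lambda^k/(s+1)$, $k\in\mathbb Z$, are an orthogonal basis of $L^2$, and those with $k\ge0$ span $H^2$. Hence $\mathsf P_+(\bar\lambda^Nh)\to0$ as $N\to\infty$, for every $h\in L^2$.
\end{itemize}

\subsection{Mean-Field Games in an Infinite Horizon and Their Upper Value}

Let $w_1,\dots,w_r$ be independent Brownian motions. Collect the state and the controls in $z=(X,u_1,u_2)\in\R^{n+m_1+m_2}$, and consider
\begin{align*}
dX&=(Fz+\bar F\,\E z)\,dt+\sum_{l=1}^r(G_lz+\bar G_l\,\E z)\,dw_l,\qquad X(0)=x,\\
J&=\E\int_0^\infty\big(M[z]+\bar M[\E z]\big)\,dt .
\end{align*}
Here $F=[A\ B_1\ B_2]$, $G_l=[C_l\ D_{l,1}\ D_{l,2}]$, and $M,\bar M$ are arbitrary real symmetric matrices. Player 1 maximizes $J$ over square-integrable progressively measurable controls, and Player 2 minimizes it. We put $\hat F=F+\bar F$, and likewise for the other coefficients.

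We first describe a game $\Sigma=(F,G,M)$ without mean-field terms. Let $E=[I\ 0\ 0]$ and
\[
\cN(P)=\sum_lG_l^\top PG_l,\qquad
\Lambda(P)=M+E^\top PF+F^\top PE+\cN(P)=\begin{bmatrix}Q(P)&S(P)^\top\\S(P)&R(P)\end{bmatrix}.
\]
On the domain $R_{11}(P)\prec0\prec R_{22}(P)$, define the gains $K(P)=-R(P)^{-1}S(P)$, with blocks $K_1(P),K_2(P)$, and $\cG(P)=Q(P)-S(P)^\top R(P)^{-1}S(P)$. On this domain
\begin{equation}\label{eq:saddle}
\Lambda(P)[x,u_1,K_2(P)x]\le\cG(P)[x]\le\Lambda(P)[x,K_1(P)x,u_2].
\end{equation}
The ARE of $\Sigma$ is $\cG(P)=0$. A solution is \emph{stabilizing} if the feedback $K(P)$ makes the system stable. Stability always means mean-square stability, and it implies that the drift matrix is Hurwitz. The coupled AREs of the mean-field game are the AREs of
\[
\Sigma=(F,G,M)\qquad\text{and}\qquad\hat\Sigma(P)=\Big(\hat F,\ 0,\ \hat M+\sum_l\hat G_l^\top P\hat G_l\Big).
\]

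\begin{definition}
A \emph{strategy} $\beta$ of order $q$ is a system with constant real coefficients
\begin{equation}\label{eq:strategy}
\dot\xi=A_c\xi+B_cX+B_c'u_1,\quad\xi(0)=0\in\R^q,\qquad u_2=LX+H\xi .
\end{equation}
It is \emph{stabilizing} if the closed loop with $u_1=0$ is stable. The closed loop is a one-player problem for Player 1. For $\cP\in\mathbb S^{n+q}$ its form $\Lambda$ is
\begin{equation}\label{eq:Lbeta}
\Lambda_\beta(\cP)[x,\xi,u_1]=\big(M+\cN(\cP_{11})\big)[z]
+2\begin{bmatrix}x\\ \xi\end{bmatrix}^{\!\top}\!\cP\begin{bmatrix}Fz\\A_c\xi+B_cx+B_c'u_1\end{bmatrix},
\end{equation}
where $z=(x,u_1,Lx+H\xi)$. We call $\beta$ \emph{admissible} for $\Sigma$ if it is stabilizing and the ARE of this problem has a stabilizing solution $\cP$ with $R_{11}(\cP_{11})\prec0$. We then put $P_\beta=\cP_{11}$. The sets of \emph{guaranteed costs} are
\[
\cC_q(\Sigma)=\{P:\ P\succ P_\beta\text{ for an admissible $\beta$ of order at most }q\},\qquad\cC_\infty=\bigcup_q\cC_q .
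\]
\end{definition}

A mean-field strategy is a pair $(\beta,\hat\beta)$. The first component produces $u_2-\E u_2$ from $(X-\E X,u_1-\E u_1)$, and the second produces $\E u_2$ from $(\E X,\E u_1)$. Let $\cA_q$ be the set of pairs of order at most $q$ such that $\beta$ is admissible for $\Sigma$ and $\hat\beta$ is admissible for $\hat\Sigma(P_\beta)$. Let $\cA_\infty=\bigcup_q\cA_q$. Up to the preliminary feedback that removes the cross weights, $\cA_0$ is the set $\cA$ of \cite{W26}.\footnote{The definition in \cite{W26} asks for stabilizability of the closed loop. The convergence proof there uses its stability, which is also the requirement in \cite{W25}.}

For a pair in $\cA_\infty$, with Riccati solutions $\cP$ and $\hat\cP$, It\^o's formula gives
\[
J=P_{\hat\beta}[x]+\E\int_0^\infty\Big(\Lambda_\beta(\cP)[X-\E X,\xi,u_1-\E u_1]+\hat\Lambda_{\hat\beta}(\hat\cP)[\E X,\hat\xi,\E u_1]\Big)dt .
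\]
Both forms are nonpositive, and they vanish under the stabilizing feedbacks of Player 1. Hence $\sup_{u_1}J=P_{\hat\beta}[x]$. In the same way, $P_\beta[x]$ is the worst-case cost of $\beta$ in $\Sigma$. The \emph{upper value} is
\[
V_q(x)=\inf_{(\beta,\hat\beta)\in\cA_q}\ \sup_{u_1}J,\qquad0\le q\le\infty,\qquad\inf\emptyset=+\infty .
\]
Our only standing assumption is that Player 2 can stabilize the system.
\begin{itemize}
\item[(H)] Some gain $u_2=LX$ is stabilizing for $\Sigma$, and $(\hat A,\hat B_2)$ is stabilizable.
\end{itemize}

\begin{definition}
Let $\Lambda_2(Y)$ be the restriction of $\Lambda(Y)$ to $\{u_1=0\}$, and put
\[
\mu(\Sigma)=\sup_{Y\in\mathbb S^n}\lambda_{\min}\big(\Lambda_2(Y)\big).
\]
We call $\Sigma$ \emph{convex} if $\mu(\Sigma)\ge0$. We shall use the following two conditions.
\begin{itemize}
\item[(R)] There is $Y$ with $\Lambda_2(Y)\succ0$, and the ARE has a stabilizing solution $P^*\succ Y$.
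\item[(I)] There is $t\ge0$ such that $R_{11}(-tI)\prec0$ and, for each $\omega\in\R$, the form $M-t\cN(I)$ is negative definite on some $m_1$-dimensional subspace of
\[
\mathcal H_\omega=\{z\in\C^{n+m_1+m_2}:\ Fz=i\omega Ez\}.
\]
\end{itemize}
\end{definition}

The number $\mu(\Sigma)$ is the value of a semidefinite program that involves only Player 2.

\subsection{Some useful results}

Let $\cL_{K_1,K_2}$ be the Lyapunov operator of the feedback $(K_1,K_2)$, that is,
\[
\cL_{K_1,K_2}(Y)[x]=(\Lambda(Y)-M)[x,K_1x,K_2x].
\]
Parts (a) and (b) below are in \cite[Chapters 3 and 5]{Damm}. Part (c) is the Kalman--Yakubovich--Popov lemma \cite[Theorem 1.6]{Meg}.

\begin{lemma}\label{lem:std}
\begin{itemize}
\item[(a)] A linear stochastic system with Lyapunov operator $\cL$ is stable if and only if $\cL(Y)\prec0$ for some $Y\succeq0$. In that case $-\cL^{-1}$ and its adjoint preserve positive definiteness and semidefiniteness. The system is unstable if and only if $\cL(Y)=\alpha Y$ for some $\alpha\ge0$ and $0\ne Y\succeq0$.
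\item[(b)] Consider a stabilizable problem with a single, minimizing player. If some $Y$ has $\Lambda(Y)\succeq0$ and $R(Y)\succ0$, the ARE has a \emph{maximal} solution, which dominates every such $Y$. A stabilizing solution with $R(P)\succ0$ exists if and only if $\Lambda(Y)\succ0$ for some $Y$, and it is then the maximal one. For a maximizing player all inequalities are reversed.
\item[(c)] For a noise-free one-player problem with Hurwitz $A$, the inequality $\Lambda(Y)\prec0$ is solvable if and only if $u\mapsto M[(i\omega I-A)^{-1}Bu,\,u]$ is negative definite for all $\omega\in\R\cup\{\infty\}$.
\end{itemize}
\end{lemma}

A game has at most one stabilizing solution. Indeed, let $P,P'$ be two, with closed-loop trajectories $z,z'$ from arbitrary initial states. Then $\Lambda(P)z=\Lambda(P')z'=0$. By It\^o's formula $\E[X'^\top(P-P')X]$ is constant, and it tends to zero.

\begin{lemma}\label{lem:lmi}
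$P\in\cC_q(\Sigma)$ if and only if there are a stabilizing $\beta$ of order at most $q$ and a matrix $\cP$ with $\Lambda_\beta(\cP)\prec0$ and $\cP_{11}\prec P$. Consequently, membership in $\cC_q$ is preserved when the weight decreases (\emph{monotonicity}) and when it changes slightly (\emph{openness}). Moreover,
\begin{equation}\label{eq:V}
V_q(x)=\inf\big\{\hat P[x]:\ P\in\cC_q(\Sigma),\ \hat P\in\cC_q(\hat\Sigma(P))\big\}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:std}(b), a stabilizing $\beta$ is admissible exactly when $\Lambda_\beta(\cP)\prec0$ is solvable. The stabilizing solution then lies below every strict solution. It satisfies $\Lambda_\beta\preceq0$ and $\Lambda_\beta$ is affine, so it is a limit of strict solutions. This proves the first claim. Monotonicity and openness follow from \eqref{eq:Lbeta}, and applying them to $\hat\Sigma(P)$ gives \eqref{eq:V}.
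\end{proof}

We shall use two normalizations. The substitution $u_2=LX+v$ leaves $\cC_q$ unchanged. Replacing $M$ by $\Lambda(Y)$ turns $\Lambda(P)$ into $\Lambda(P+Y)$, and $\cC_q$ into $\cC_q-Y$. Neither changes the sign of $\mu$. Neither affects (I), because $\Lambda(Y)$ and $M+\cN(Y)$ agree as forms on $\mathcal H_\omega$.

\section{The Main Results}\label{sec:main}

\subsection{Analysis of Non-Convex Frequency-Domain Inequalities}

\begin{lemma}\label{lem:recip}
Let $d\ne0$ be a real polynomial with a zero $\lambda_0\in\T$. For every $\eps>0$ there is a real polynomial $f$, with no zero on $\T$, such that $|1/f-d|<\eps$ on $\T$.
\end{lemma}

\begin{proof}
Put $\rho=4/\eps$. A nonconstant real polynomial takes real values at only finitely many points of $\T$. So we can choose $0<\eta<1/(\rho+3)$ such that $g=1/(d+\eta)$ has no pole on $\T$. The open set $U=\{\lambda\in\T:|g|>\rho+3\}$ contains $\lambda_0=e^{i\theta_0}$ and its conjugate. Define a real polynomial $\psi$ by
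\[
\psi(e^{i\theta})=e^{2i\theta}\Big(1+\tau-\tfrac14(\cos\theta-\cos\theta_0)^2\Big),
\]
where $\tau>0$ is so small that $\{\lambda\in\T:|\psi|\ge1\}\subset U$. Let $U_1=\{\lambda\in\T:|\psi|>1\}$. The compact set $\T\setminus U_1$ is invariant under conjugation and does not separate the plane. Runge's theorem, followed by symmetrization, gives a real polynomial $f_0\neq0$ with
\[
|f_0-g|<1,\qquad|1/f_0-1/g|<\eps/4\qquad\text{on }\T\setminus U_1 .
\]

For $t\in[1,2]$ put $f_{N,t}=f_0+t\psi^N$. Then $|f_{N,t}|>\rho$ on $U\setminus U_1$. Let $\kappa_{N,t}$ equal $\log^+(\rho/|f_{N,t}|)$ on $U_1$ and zero elsewhere. Since $|f_{N,t}|\ge|\psi|^N\,|t+\re(f_0/\psi^N)|$, at each point of $U_1$ we have
\[
\int_1^2\kappa_{N,t}\,dt\le\int_\R\log^+\frac{\rho}{|\psi|^N|t|}\,dt=2\rho\,|\psi|^{-N}.
\]
The integral of the right side over $U_1$ tends to zero. A zero of $f_{N,t}$ on $\T$ is a point where $\bar\lambda^{2N}f_0$ takes a real value. So for $2N>\deg f_0$ such zeros occur for only finitely many $t$. We can therefore choose $t_N$ such that $f_N=f_{N,t_N}$ has no zero on $\T$ and $\kappa_N=\kappa_{N,t_N}\to0$ in $L^1(\T)$.

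The function $\kappa_N$ vanishes near $\partial U_1$, so it is Lipschitz. It is also even. Hence
\[
v_N(\lambda)=\frac1{2\pi}\int_0^{2\pi}\frac{e^{i\theta}+\lambda}{e^{i\theta}-\lambda}\,\kappa_N(e^{i\theta})\,d\theta
\]
has real Taylor coefficients and extends continuously to the closed disc, with $\re v_N=\kappa_N$ on $\T$. It tends to zero uniformly on $\T\setminus U$, which is at positive distance from $U_1$.

Let $f=f_Ne^{v_N}$. On $U$ we have $|f|\ge\rho$, so $|1/f-1/g|<\eps/2$. On $\T\setminus U$ we have $f\to f_0$ uniformly, so the same bound holds for large $N$. Thus $|1/f-d|<3\eps/4$ on $\T$. A Fej\'er mean of $f$ of high order is the required polynomial.
\end{proof}

\begin{proposition}\label{prop:approx}
Let $\Pi=(\Pi_{ij})_{i,j=1,2}$ be a continuous, real, Hermitian function on $\T$, with diagonal blocks of sizes $p$ and $m$. Suppose that
\[
\nu_-(\Pi(\lambda))\ge p\ \text{ for all }\lambda,\qquad\Pi_{11}(1)\prec0,\qquad\Pi_{22}(\lambda_0)\not\succeq0\ \text{ for some }\lambda_0 .
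\]
Let $h$ be a $(p+m)\times n$ matrix with entries in $L^2$, and let $\eps>0$. Then there is a real $m\times p$ polynomial $\Theta(\lambda)$ with $\Theta(1)=0$ such that $\Gamma=\left[\begin{smallmatrix}I\\ \Theta\end{smallmatrix}\right]$ satisfies $\Gamma^*\Pi\Gamma\prec0$ on $\T$ and
\begin{equation}\label{eq:small}
\langle\Pi\Gamma u,\Gamma u\rangle+2\re\langle hx,\Gamma u\rangle\le\eps|x|^2\qquad(u\in H^2,\ x\in\R^n).
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1. A continuous frame.}
By continuity and symmetry we may take $\lambda_0$ in the open upper semicircle. The set
\[
\mathcal O_\lambda=\{\Phi\in\C^{(p+m)\times p}:\ \Phi^*\Pi(\lambda)\Phi\prec0\}
\]
is nonempty. It is also path-connected. Indeed, the component of $\Phi$ in the nonnegative spectral subspace of $\Pi(\lambda)$ can be shrunk to zero within $\mathcal O_\lambda$, and the injective complex linear maps into the negative spectral subspace form a connected set.

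We prescribe three frames. At $\lambda=1$ take $\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$. At $\lambda=-1$ take a member of $\mathcal O_{-1}$ with real entries. At $\lambda_0$ take a frame whose first column is $(0,v)$, where $\Pi_{22}(\lambda_0)[v]<0$. This is possible because the $\Pi(\lambda_0)$-orthogonal complement of $(0,v)$ has at least $p-1$ negative squares.

These frames extend to a continuous selection $\Phi_0(\lambda)\in\mathcal O_\lambda$ on the upper semicircle. To see this, use compactness to choose a piecewise constant selection, each value being valid on a closed arc. At each jump, join the two values by a path in the set $\mathcal O_\lambda$ of that point. The path also lies in $\mathcal O_{\lambda'}$ for nearby $\lambda'$, so it can be traversed over a short arc. Extend $\Phi_0$ to a continuous real function on $\T$ by reflection. By compactness there are $c,\delta_0>0$ such that
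\begin{equation}\label{eq:tube}
\|\Psi-\gamma\Phi_0(\lambda)\|\le3\delta_0,\ \ |\gamma|=1\quad\Longrightarrow\quad\Psi^*\Pi(\lambda)\Psi\preceq-cI .
\end{equation}

\textbf{Step 2. A polynomial frame.}
Fix $0<\delta\le\delta_0$. Choose a real trigonometric polynomial $\Phi_1$ that is within $\delta$ of $\Phi_0$ and equals it at $1$ and $\lambda_0$. A Fej\'er mean corrected by a small interpolating polynomial will do. Choose $N$ so large that $\lambda^N\Phi_1$ is a polynomial and
\[
\|\mathsf P_+(\bar\lambda^N\Phi_0^*hx)\|\le\delta|x|\qquad(x\in\R^n).
\]
Write the upper $p\times p$ block of $\lambda^N\Phi_1$ as $[\varphi\ \ \varphi']$, where $\varphi$ is its first column. Then $\varphi(\lambda_0)=0$.

There are arbitrarily small real constant matrices $\Delta$ for which $\varphi'+\Delta$ has rank $p-1$ at every point of $\C$. Indeed, the rank-deficient $p\times(p-1)$ matrices form a variety of codimension two. As $\lambda$ is a single complex parameter, the bad $\Delta$ lie in a proper algebraic subset, and the real matrices outside that subset are dense. Fix such a $\Delta$ with $\|\Delta\|<\min(\delta,1)$.

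The maximal minors of $\varphi'+\Delta$ have no common zero. B\'ezout's identity gives a real polynomial column $a$ with $\det[a\ \ \varphi'+\Delta]\equiv1$. For $p=1$ simply take $a=1$. The real polynomial $d=\det[\varphi\ \ \varphi'+\Delta]$ satisfies $d(\lambda_0)=0$ and $d(1)\neq0$.

\textbf{Step 3. A stable graph.}
By Lemma \ref{lem:recip}, choose $f$ with $|1/f-d|\,|a|\le\delta$ on $\T$. Let $\Psi$ be $\lambda^N\Phi_1$ with its upper block replaced by
\[
\big[\,\varphi+(1/f-d)a\quad\varphi'+\Delta\,\big].
\]
This block has determinant $1/f$, and $\|\Psi-\lambda^N\Phi_0\|\le3\delta$ on $\T$. The matrix
$\Psi\diag(f,I)=\left[\begin{smallmatrix}\Psi_1\\ \Psi_2\end{smallmatrix}\right]$
is a real polynomial with $\det\Psi_1\equiv1$ and $\Psi_2(1)=0$. Therefore $\Theta=\Psi_2\Psi_1^{-1}$ is a real polynomial with $\Theta(1)=0$, and
\[
\Gamma=\Psi\,\diag(f,I)\,\Psi_1^{-1}.
\]
The last two factors are polynomials and are invertible on $\T$. So \eqref{eq:tube} gives $\Gamma^*\Pi\Gamma\prec0$. Moreover, for $u\in H^2$ we have $\Gamma u=\Psi v$ with $v\in H^2$. The left side of \eqref{eq:small} is then at most
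\[
-c\|v\|^2+2\|\mathsf P_+(\Psi^*hx)\|\,\|v\|\le c^{-1}\delta^2\big(|x|+3\|hx\|\big)^2 .
\]
Since $c$ does not depend on $\delta$, a small $\delta$ gives \eqref{eq:small}.
\end{proof}

This already settles deterministic output feedback. Consider a stabilizable and detectable plant with no feedthrough from control to measurement. Its closed-loop maps under stabilizing controllers are the matrices $T_1+T_2\Theta T_3$. Here the $T_j$ are fixed and $\Theta$ is free, all being stable, proper and real rational \cite{Fr}.

\begin{theorem}\label{thm:output}
Let $T_1,T_2,T_3$ be stable, proper, real rational matrices, and let $W$ be any real symmetric matrix. For $\omega\in\R\cup\{\infty\}$ put
\[
\mathcal F_\omega=\big\{\Theta\in\C^{m\times p}:\ (T_1+T_2\Theta T_3)^*\,W\,(T_1+T_2\Theta T_3)\prec0\text{ at }s=i\omega\big\}.
\]
Suppose that at least one $\mathcal F_\omega$ is not convex. Then there is a stable, proper, real rational $\Theta$ with $\Theta(i\omega)\in\mathcal F_\omega$ for all $\omega$ if and only if every $\mathcal F_\omega$ is nonempty.
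\end{theorem}

\begin{proof}
Only sufficiency needs proof. If $\Theta\in\mathcal F_\omega$, the form
\begin{equation}\label{eq:pen}
(e,y)\mapsto W[T_1e+T_2\Theta y]-\tau|T_3e-y|^2
\end{equation}
is negative definite on the subspace $y=T_3e$. It is therefore negative definite on the whole space for large $\tau$. By compactness there is one $\tau$ such that, for every $\omega$, the set $\mathcal F'_\omega\subset\mathcal F_\omega$ of those $\Theta$ that make \eqref{eq:pen} negative definite is nonempty. Some $\mathcal F_{\omega_0}$ contains two points but not the segment between them. Increase $\tau$ until $\mathcal F'_{\omega_0}$ contains both. Then $\mathcal F'_{\omega_0}$ is not convex.

Taking $y=0$ in \eqref{eq:pen} shows that
\[
\Pi[y,v]=\max_e\big\{W[T_1e+T_2v]-\tau|T_3e-y|^2\big\}
\]
defines a continuous real Hermitian function, and $\mathcal F'_\omega=\{\Theta:\Gamma^*\Pi\Gamma\prec0\}$. Hence $\nu_-(\Pi)\ge p$ everywhere, and $\Pi_{22}\not\succeq0$ at $\omega_0$. At $\omega=\infty$ the matrix $\Pi$ has real entries. A small perturbation of a real negative $p$-dimensional subspace is a graph, so $\mathcal F'_\infty$ contains a real matrix $\Theta_\infty$. Substitute $v+\Theta_\infty y$ for $v$ and apply Proposition \ref{prop:approx}.
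\end{proof}

\subsection{The Convex Case and the Iterative Sequence}

The nested iteration of \cite{LFAR,W25} can be written as follows. Given $P^{(k)}$, let $P^{(k+1)}$ be the maximal solution of the one-player ARE
\begin{equation}\label{eq:nested}
\min_{u_2}\Lambda(P^{(k+1)})[x,K_1(P^{(k)})x,u_2]=0\qquad(x\in\R^n).
\end{equation}
The next proof combines the monotonicity argument of those papers with standard devices of $H_\infty$ state feedback. We give it in the form that we need.

\begin{proposition}\label{prop:convex}
Let $\Lambda_2(Y)\succ0$. Then $\cC_\infty(\Sigma)=\cC_0(\Sigma)$, and this set is nonempty if and only if {\rm(R)} holds. In that case it equals $\{P:P\succ P^*\}$, the gain $K_2(P^*)$ is admissible with cost $P^*$, and the iteration \eqref{eq:nested} started at $Y$ increases to $P^*$.
\end{proposition}

\begin{proof}
Suppose that (R) holds with a matrix $Y'$. By \eqref{eq:saddle}, $\cL_{0,K_2(P^*)}(P^*-Y')\prec0$, so the gain $K_2(P^*)$ is stabilizing. Against this gain, $P^*$ is the stabilizing solution of the ARE of Player 1. Thus the gain is admissible with cost $P^*$.

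For the remaining assertions, normalize to $Y=0$, so that $M$ is positive definite on $\{u_1=0\}$. Call $(L,P)$ a \emph{certificate} if $P\succ0$ and $\Lambda(P)[x,u_1,Lx]$ is negative definite in $(x,u_1)$. Taking $u_1=0$ shows that $L$ is then stabilizing. So every $P'\succ P$ lies in $\cC_0$.

\textbf{Step 1. Removing the memory.}
Let $\beta$ be stabilizing and $\Lambda_\beta(\cP)\prec0$. Taking $u_1=0$ and using Lemma \ref{lem:std}(a) gives $\cP\succ0$. Put $T=-\cP_{22}^{-1}\cP_{21}$ and $P=\cP_{11}+\cP_{12}T$. Then $0\prec P\preceq\cP_{11}$, and $\cP$ maps $(x,Tx)$ to $(Px,0)$. By \eqref{eq:Lbeta},
\[
\Lambda(P)[x,u_1,(L+HT)x]\le\Lambda_\beta(\cP)[x,Tx,u_1].
\]
So $(L+HT,P)$ is a certificate. Hence $\cC_\infty=\cC_0$, and this set consists of the matrices that strictly exceed some certificate. Assume from now on that a certificate $(L,P)$ exists.

\textbf{Step 2. The iteration.}
Every matrix between $0$ and $P$ is in the domain of $\cG$. We show by induction that $0\preceq P^{(k)}\prec P$ and $\cG(P^{(k)})\succeq0$. For $k=0$ this follows from \eqref{eq:saddle} with $u_1=0$.

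Let $K_1=K_1(P^{(k)})$. By \eqref{eq:saddle}, $\Lambda(P^{(k)})$ is nonnegative on $\{u_1=K_1x\}$. Thus $\cL_{K_1,L}(P-P^{(k)})\prec0$, and the feedback $(K_1,L)$ is stable. By Lemma \ref{lem:std}(b), $P^{(k+1)}\succeq P^{(k)}$ exists. The form $\Lambda(P^{(k+1)})$ is also nonnegative on $\{u_1=K_1x\}$. Hence $\cL_{K_1,L}(P-P^{(k+1)})\prec0$, which gives $P^{(k+1)}\prec P$. The left inequality in \eqref{eq:saddle}, with $u_1=K_1x$, gives $\cG(P^{(k+1)})\succeq0$.

The sequence therefore increases to a limit $P^*$ that lies below every certificate. Passing to the limit in \eqref{eq:nested} gives $\cG(P^*)=0$. Write $K_j^*=K_j(P^*)$. By \eqref{eq:saddle}, $\cL_{0,K_2^*}(P^*)\prec0$, and so $P^*\succ0$.

\textbf{Step 3. The limit is optimal and stabilizing.}
For $\Omega\succ0$ and $z=(\Omega y,u_1,\Upsilon y)$ we have
\[
\Lambda(\Omega^{-1})[z]=M[z]+2y^\top Fz+\sum_l\Omega^{-1}[G_lz].
\]
For fixed $(y,u_1)$ this is convex in $(\Omega,\Upsilon)$. As a form in $(y,u_1)$, it is nonpositive at $((P^*)^{-1},K_2^*(P^*)^{-1})$ and negative definite at $(P^{-1},LP^{-1})$. The segment between these points yields a smooth curve $(L_\theta,P_\theta)$, starting at $(K_2^*,P^*)$, such that for some $c>0$
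\[
\Lambda(P_\theta)[x,u_1,L_\theta x]\le-c\,\theta\,(|x|^2+|u_1|^2)\qquad(0\le\theta\le1).
\]
For $\theta>0$ these are certificates. Hence $P_\theta\succeq P^*$ and $\cC_0=\{P':P'\succ P^*\}$. Taking $u_1=K_1^*x$ and using \eqref{eq:saddle} gives $\cL_{K_1^*,L_\theta}(P_\theta-P^*)\preceq-c\theta I$. Divide by $\theta$ and let $\theta\to0$. Lemma \ref{lem:std}(a) shows that $P^*$ is stabilizing, so (R) holds.
\end{proof}

\subsection{The Non-Convex Case}

Non-convexity may be caused by the noise alone. We first show that it can always be seen along a deterministic trajectory. A \emph{path from $x$} is a deterministic function $z=(X,0,u_2)\in L^2(0,\infty)$ with $\dot X=Fz$ and $X(0)=x$. For a stabilizing gain $L$, let $Y_L$ be its cost against $u_1=0$, defined by $\Lambda(Y_L)[x,0,Lx]\equiv0$.

\begin{lemma}\label{lem:path}
Suppose that a stabilizing gain exists and $\mu(\Sigma)<0$. Then there are a stabilizing gain $L$ and a path $z$ from $0$ with $\int_0^\infty\Lambda(Y_L)[z]\,dt<0$.
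\end{lemma}

\begin{proof}
Normalize so that the zero gain is stabilizing, and suppose that the claim fails. A deterministic trajectory from $0$ on $[0,T]$, with $u_1=0$, becomes a path when it is continued by $u_2=LX$. Hence
\[
\int_0^T\Lambda(Y_L)[z]\,dt\ge0
\]
for all such trajectories and all stabilizing $L$. Constant controls with $T\to0$ give $R_{22}(Y_L)\succeq0$.

Next take $T=1$ and finitely many continuous controls whose initial values span $\R^{m_2}$ and whose terminal states span the reachable space of $(A,B_2)$. Summing over their trajectories $z_j$ gives
\begin{equation}\label{eq:lower}
\tr(Y_L\Xi)\ge-c_0,\qquad
\Xi=\sum_j\Big(X_j(1)X_j(1)^\top+\sum_l\int_0^1G_lz_jz_j^\top G_l^\top dt\Big),
\end{equation}
where $c_0=\sum_j\int_0^1M[z_j]\,dt$. Neither $c_0$ nor $\Xi\succeq0$ depends on $L$. The range of $\Xi$ contains the ranges of $B_2$ and of all $D_{l,2}$.

For $Z\succeq0$ supported on $\{u_1=0\}$, put $\mathcal D(Z)=FZE^\top+EZF^\top+\sum_lG_lZG_l^\top$. Then
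\[
\tr(\Lambda(Y)Z)=\tr(MZ)+\tr(Y\mathcal D(Z)).
\]
The minimax theorem, applied on the compact set of such $Z$ with $\tr Z=1$, gives $Z_*$ with $\mathcal D(Z_*)=0$ and $\tr(MZ_*)=\mu(\Sigma)<0$. Stability of the zero gain gives $Z_0\succeq0$, supported on the state block, with $\mathcal D(Z_0)=-\Xi$. For $\tau>0$ let $Z=Z_0+\tau Z_*$. In the coordinates $(x,u_2)$ we can write
\[
Z=\begin{bmatrix}I\\L\end{bmatrix}Z_{xx}\begin{bmatrix}I\\L\end{bmatrix}^\top+\begin{bmatrix}0&0\\0&U\end{bmatrix},\qquad U\succeq0,
\]
for some gain $L$.

This gain is stabilizing. Otherwise $\cL_{0,L}(Y)=\alpha Y$ with $\alpha\ge0$ and $0\neq Y\succeq0$, and then
\[
-\tr(Y\Xi)=\tr(Y\mathcal D(Z))=\alpha\tr(YZ_{xx})+\sum_l\tr(D_{l,2}^\top YD_{l,2}U)\ge0 .
\]
So $Y\Xi=0$, whence $YB_2=0$ and $YD_{l,2}=0$. It follows that $\cL_{0,0}(Y)=\alpha Y$, contrary to the stability of the zero gain. Therefore \eqref{eq:lower} applies, and
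\[
\tr(MZ)=\tr\big(R_{22}(Y_L)U\big)+\tr(Y_L\Xi)\ge-c_0 .
\]
The left side tends to $-\infty$ as $\tau\to\infty$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:nonconvex}
Suppose that a stabilizing gain exists and $\mu(\Sigma)<0$. Then $\cC_\infty(\Sigma)=\mathbb S^n$ if {\rm(I)} holds, and $\cC_\infty(\Sigma)=\emptyset$ otherwise.
\end{proposition}

\begin{proof}
\textbf{Step 1. Necessity of (I).}
Let $\beta$ be stabilizing and $\Lambda_\beta(\cP)\prec0$. Then $R_{11}(\cP_{11})\prec0$. The closed-loop drift is Hurwitz, so each input $u_1e^{i\omega t}$ has a noise-free response $(x,\xi)e^{i\omega t}$. The corresponding vectors $z$ form an $m_1$-dimensional subspace of $\mathcal H_\omega$. On these responses the Hermitian extension of the last term of \eqref{eq:Lbeta} vanishes. So $M+\cN(\cP_{11})$ is negative definite on that subspace, and (I) holds with $t=\|\cP_{11}\|$.

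From now on assume (I). Normalize so that the gain in Lemma \ref{lem:path} is $L=0$ and its cost is $Y_L=0$. Then $M[x,0,0]\equiv0$, and there is a path $z_0$ from $0$ with $\int M[z_0]\,dt=-a<0$.

\textbf{Step 2. The response to the initial state and to the noise.}
Let $Y=I-\cL_{0,0}^{-1}(\sum_lC_l^\top C_l)$. Then $Y\succeq I$ and
\[
\int_0^\infty\cN(Y)[e^{At}x,0,0]\,dt=(Y-I)[x].
\]
Take any $\tau>0$ that exceeds the constant in (I), and put
\[
P=-\tau Y,\qquad W=M+\cN(P),\qquad b=\int_0^\infty\cN(Y)[z_0]\,dt,\qquad\sigma=\frac{\tau}{a/2+\tau b}.
\]
Thus $\sigma b<1$ and $\sigma(a+\tau b)>\tau$.

For $k\in L^2(0,\infty;\R^{m_2\times n})$, let $Z_k(t)x$ be the path from $x$ with control $k(t)x$. Choose the $j$th column of $k$ to be $\sqrt\sigma$ times the control of $z_0$, delayed by $jT$. As $T\to\infty$ all cross terms tend to zero, so
\[
\int Z_k^\top\cN(Y)Z_k\,dt\to Y-I+\sigma bI,\qquad
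\int Z_k^\top WZ_k\,dt\to-\tau(Y-I)-\sigma(a+\tau b)I .
\]
For large $T$, therefore,
\begin{equation}\label{eq:two}
\int_0^\infty Z_k^\top\cN(Y)Z_k\,dt\prec Y,\qquad\int_0^\infty Z_k^\top WZ_k\,dt\prec P .
\end{equation}
These inequalities survive small $L^2$ perturbations of $k$. So we may assume that the Laplace transform $\tilde k$ of $k$ is stable, strictly proper and real rational.

\textbf{Step 3. The response to the opponent.}
Put
\[
\mathsf Z(s)=\begin{bmatrix}(sI-A)^{-1}[B_1\ B_2]\\I\end{bmatrix},\qquad\Pi=\mathsf Z^*W\mathsf Z,\qquad h=\mathsf Z^*W\tilde Z_k,
\]
where $\tilde Z_k$ is the Laplace transform of $Z_k$. The range of $\mathsf Z(i\omega)$ is $\mathcal H_\omega$. By (I) and the choice of $\tau$, we have $\nu_-(\Pi)\ge m_1$ at every finite frequency, and $\Pi_{11}=R_{11}(P)\prec0$ at infinity. Since $\int W[z_0]\,dt<0$, Parseval's identity shows that $\Pi_{22}\not\succeq0$ somewhere.

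Apply Proposition \ref{prop:approx} with $p=m_1$. It gives a stable, strictly proper $\Theta$. In the noise-free system with $u_2=kx+\Theta u_1$, the transform of $z$ is $\tilde Z_kx+\mathsf Z\Gamma\tilde u_1$. By \eqref{eq:small} and \eqref{eq:two}, a small enough $\eps$ gives
\begin{equation}\label{eq:det}
\sup_{u_1}\int_0^\infty W[z]\,dt\le\int_0^\infty W[Z_kx]\,dt+\eps|x|^2<P[x]\qquad(x\ne0).
\end{equation}

\textbf{Step 4. Realization and return to the stochastic game.}
Write $[\tilde k\ \ \Theta]=H(sI-A_0)^{-1}[B_0\ \ B_0']$ with $A_0$ Hurwitz. Define $\beta$ by
\[
u_2=H(\xi+B_0X),\qquad\dot\xi=A_0(\xi+B_0X)+B_0'u_1-B_0Fz .
\]
After substituting for $u_2$ in $Fz$, this has the form \eqref{eq:strategy}. Without noise, $\eta=\xi+B_0X$ satisfies $\dot\eta=A_0\eta+B_0'u_1$ and $\eta(0)=B_0x$. Hence $\beta$ produces $u_2=kx+\Theta u_1$. The closed-loop drift $\mathsf A$ is block triangular in the coordinates $(X,\eta)$, with diagonal blocks $A$ and $A_0$, so it is Hurwitz.

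Work again in the coordinates $(X,\xi)$, and let $\mathsf C$ be the matrix that maps $(X,\xi)$ to $z$ when $u_1=0$. Let $\mathcal Y\succ0$ solve
\[
\mathcal Y\mathsf A+\mathsf A^\top\mathcal Y+\mathsf C^\top\cN(Y)\mathsf C=-\eps'I .
\]
By \eqref{eq:two}, $\mathcal Y_{11}\prec Y$ for small $\eps'>0$. Consequently $\mathcal Y\mathsf A+\mathsf A^\top\mathcal Y+\mathsf C^\top\cN(\mathcal Y_{11})\mathsf C\prec0$. This is the Lyapunov inequality of the stochastic closed loop, so $\beta$ is stabilizing for $\Sigma$.

Since $\Gamma^*\Pi\Gamma\prec0$, Lemma \ref{lem:std}(b),(c) show that $\beta$ is admissible for the noise-free game $(F,0,W)$. By \eqref{eq:det} its cost there is strictly below $P$. As in Lemma \ref{lem:lmi}, some $\cP$ with $\cP_{11}\prec P$ makes the form \eqref{eq:Lbeta} of that game negative definite. But $M+\cN(\cP_{11})\preceq W$, so $\Lambda_\beta(\cP)\prec0$ in $\Sigma$ as well. Hence $-\tau Y\in\cC_\infty(\Sigma)$. As $\tau$ is arbitrarily large, $\cC_\infty(\Sigma)=\mathbb S^n$.
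\end{proof}

\begin{remark}
For rational data satisfying (H), condition (I) can be decided in polynomial time. Its frequency part says that
\[
\begin{bmatrix}M-t\cN(I)&(F-i\omega E)^*\\F-i\omega E&0\end{bmatrix}
\]
has at least $n+m_1$ negative eigenvalues. The inertia of a Hermitian matrix is determined by the signs of the coefficients of its characteristic polynomial. Here, and for $R_{11}(-tI)$, these are polynomials in the two variables $(t,\omega)$. So a cylindrical algebraic decomposition of the plane \cite{Col} decides (I).
\end{remark}

\subsection{The Upper Value of the Mean-Field Game}

For any game $\Sigma$, let $\Sigma^\eps$ be the game obtained by adding $\eps I$ to its weight. Then $\mu(\Sigma^\eps)=\mu(\Sigma)+\eps$.

\begin{theorem}\label{thm:main}
Assume {\rm(H)}, and consider the following requirement on $\Sigma$.
\begin{itemize}
\item If $\mu(\Sigma)\ge0$, require that $\Sigma^\eps$ satisfy {\rm(R)} for all small $\eps>0$, and let $P_\eps$ be its stabilizing solution.
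\item If $\mu(\Sigma)<0$, require that $\Sigma$ satisfy {\rm(I)}, and let $P_\eps=-\eps^{-1}I$.
\end{itemize}
If the requirement fails, then $\cA_\infty=\emptyset$. If it holds, put $\hat\Sigma_\eps=\hat\Sigma(P_\eps)^\eps$. Exactly one of the following cases occurs.
\begin{enumerate}
\item[(i)] $\mu(\hat\Sigma_\eps)>0$ for all small $\eps$. Then $\cA_\infty\ne\emptyset$ if and only if $\hat\Sigma_\eps$ satisfies {\rm(R)} for all small $\eps$. In that event its stabilizing solution $\hat P_\eps$ is the limit of the nested iteration of Proposition \ref{prop:convex}, and
\[
V_\infty(x)=\lim_{\eps\downarrow0}\hat P_\eps[x]\in[-\infty,\infty).
\]
If also $\mu(\Sigma)\ge0$, then $V_\infty=V_0$.
\item[(ii)] $\mu(\hat\Sigma_\eps)<0$ for all small $\eps$. Then $\cA_\infty\ne\emptyset$ if and only if $\hat\Sigma_\eps$ satisfies {\rm(I)} for all small $\eps$. In that event $V_\infty(x)=-\infty$ for every $x\ne0$.
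\end{enumerate}
No limit is needed in the strictly convex case. If $\mu(\Sigma)>0$, the requirement is equivalent to {\rm(R)} for $\Sigma$. If the resulting solution $P$ has $\mu(\hat\Sigma(P))>0$, then $\cA_\infty\neq\emptyset$ if and only if $\hat\Sigma(P)$ satisfies {\rm(R)}. Its stabilizing solution $\hat P$ then gives $V_\infty(x)=V_0(x)=\hat P[x]$, and the saddle-point gains attain this value.
\end{theorem}

\begin{proof}
\textbf{Step 1. The fluctuation.}
By monotonicity and openness, the sets $\cC_q(\Sigma^\eps)$ increase to $\cC_q(\Sigma)$ as $\eps\downarrow0$. Apply Proposition \ref{prop:convex} to $\Sigma^\eps$ if $\mu(\Sigma)\ge0$, and Proposition \ref{prop:nonconvex} to $\Sigma$ otherwise. In both cases $\cC_\infty(\Sigma)$ is nonempty exactly when the requirement holds. Then $P_\eps$ is nonincreasing as $\eps\downarrow0$, and
\[
\cC_\infty(\Sigma)=\bigcup_\eps\{P:P\succ P_\eps\}.
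\]
If $\mu(\Sigma)\ge0$, this set also equals $\cC_0(\Sigma)$.

\textbf{Step 2. The mean.}
For each $q$ we claim that
\[
\bigcup_{P\in\cC_\infty(\Sigma)}\cC_q(\hat\Sigma(P))=\bigcup_\eps\cC_q(\hat\Sigma_\eps).
\]
Each $P$ on the left exceeds $P_\eps$ for all small $\eps$, so openness and monotonicity give the inclusion $\subset$. For the reverse inclusion take $P=P_\eps+\eta I$ with $\eta>0$ small.

The weight of $\hat\Sigma_\eps$ decreases strictly as $\eps\downarrow0$. Hence the union on the right is increasing. Also, if $\mu(\hat\Sigma_\eps)\le0$ for one $\eps$, then it is negative for all smaller $\eps$. So exactly one of the two cases occurs. Now \eqref{eq:V} gives (i) by Proposition \ref{prop:convex}, and (ii) by Proposition \ref{prop:nonconvex}.

\textbf{Step 3. The strictly convex case.}
If $\mu(\Sigma)>0$, Proposition \ref{prop:convex} applies to $\Sigma$ itself. Under (R) it gives $\cC_q(\Sigma)=\{P':P'\succ P\}$ for every $q$. The union in Step 2 is then $\cC_q(\hat\Sigma(P))$. A second application of Proposition \ref{prop:convex} completes the proof.
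\end{proof}

\begin{remark}
The saddle value need not be the upper value. Let $(P,\hat P)$ be a stabilizing solution of the coupled AREs, and write $u=(u_1,u_2)$. On $\mathcal H_\omega$ we have $(M+\cN(P))[z]=R(P)[u-K(P)x]$, and $z\mapsto u-K(P)x$ is a bijection onto $\C^{m_1+m_2}$. So $\Sigma$ satisfies (I), and so does $\hat\Sigma(P)$. If both games are non-convex, Theorem \ref{thm:main} gives $V_\infty(x)=-\infty$ for $x\ne0$, although the saddle value is $\hat P[x]$.
\end{remark}

\begin{remark}
The strategy built in Proposition \ref{prop:nonconvex} uses the observation of $u_1$ to separate the opponent's action from the noise. Theorem \ref{thm:output} needs no such observation. We make no claim for noisy games in which $u_1$ is not observed.
\end{remark}

\section{Examples}\label{sec:ex}

The games in this section have no noise and no mean-field terms, so $\hat\Sigma(P)=\Sigma$. For $0<\delta\le1$ consider
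\begin{gather*}
\dot x_1=-x_1+u_1,\qquad\dot x_2=-x_2+u_2,\qquad\dot x_3=-x_3-2x_2+u_2,\\
M[z]=x_1^2-10^{-4}u_1^2+2u_1x_3+(u_2-2x_2-x_3)^2-\delta^2x_3^2 .
\end{gather*}

\begin{proposition}\label{prop:order}
In this game $\cA_\infty\ne\emptyset$, but $\cA_q=\emptyset$ for $q\le1/(2\delta)-6$.
\end{proposition}

For $\delta=2^{-N}$ the memory required is therefore exponential in the length of the data.

\begin{proof}
The transfer function from $u_2$ to $x_3$ is $(s-1)/(s+1)^2$. In the coordinates $(u_1,x_3)$ on $\mathcal H_\omega$, the form $M$ has the matrix
\[
\begin{bmatrix}(1+\omega^2)^{-1}-10^{-4}&1\\1&\omega^2-\delta^2\end{bmatrix}.
\]
Its determinant is $-\Delta(\omega)$, where $\Delta(\omega)=\frac{1+\delta^2}{1+\omega^2}+10^{-4}(\omega^2-\delta^2)>0$. So (I) holds. The lower right entry is negative at $\omega=0$, so $\mu(\Sigma)<0$. By Theorem \ref{thm:main}, $\cA_\infty\ne\emptyset$.

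Take an admissible strategy of order $q$, and let $y(s)$ be the closed-loop transfer function from $u_1$ to $x_3$. It is stable, has at most $q+3$ poles, and satisfies $y(1)=0$. The form above is negative on the vector $(1,y(i\omega))$. Multiplying this inequality by $\omega^2-\delta^2$ gives $|1+(\omega^2-\delta^2)y|^2\le\Delta(\omega)$ for $|\omega|\ge\delta$. Hence
\[
g(s)=\frac{(s+1)\big(1-(s^2+\delta^2)y(s)\big)}{(1+s/10)^2}
\]
satisfies $|g(i\omega)|^2\le1+\delta^2$ for $|\omega|\ge\delta$. It has at most $q+5$ poles, all in the left half-plane, and $g(1)=2/1.21>e^{1/2}$.

The map $s=2\delta v/(1-v^2)$ sends the unit disc conformally onto $\C\setminus\{i\omega:|\omega|\ge\delta\}$, and it preserves the sign of the real part. The point $s=1$ corresponds to $v_0=\sqrt{1+\delta^2}-\delta\ge e^{-\delta}$. Each pole corresponds to a point $v_j$ with $\re v_j<0$, and for such points $|v_0-v_j|\ge v_0|1-\bar v_jv_0|$. Multiply $g$ by the Blaschke product with zeros $v_j$ and apply the maximum principle. This gives
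\[
e^{1/2}<g(1)\le\sqrt{1+\delta^2}\;v_0^{-(q+5)}\le e^{\delta(q+6)} .\qedhere
\]
\end{proof}

Finally, memoryless strategies admit no efficient general criterion unless $\mathrm P=\mathrm{NP}$. The idea of encoding Boolean choices in stabilization by a bounded gain goes back to Blondel and Tsitsiklis \cite{BT}.

\begin{proposition}\label{prop:np}
Deciding whether $\cA_0\ne\emptyset$ is NP-hard, even for rational deterministic games with $m_2=1$, no cross weights, and $R_{11}\prec0\prec R_{22}$.
\end{proposition}

\begin{proof}
Take a 3-CNF formula in $\nu$ variables. For a row vector $k\in\R^{1\times\nu}$ put $y=\nu k$. To the $i$th variable attach the companion matrix of
\[
s^3+(2+y_i)s^2+(2+y_i)s+4y_i+\tfrac92 .
\]
By Routh's criterion it is Hurwitz for $y_i=\pm1$, and it has an eigenvalue in the open right half-plane for $|y_i|\le0.7$. To each clause attach the scalar $-2-(\pm y_a\pm y_b\pm y_c)$, with the signs of its literals. All these blocks have the form $A_j+b_jkC_j$, $1\le j\le J$. There is an absolute constant $\alpha>0$ with the following two properties. If the formula is satisfiable, some $k$ with $|k|\le1$ puts all their eigenvalues in $\re s\le-\alpha$. If it is not, every $k$ leaves an eigenvalue in $\re s\ge\alpha$.

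Over the indices $0<|j|\le J$, let $A=\diag(A_{|j|}+ij\Omega I)$, let $b$ be the column of the $b_{|j|}$, and let $C$ be the row of the $C_{|j|}$. This triple is real in the coordinates $x_{\pm j}=x_j'\pm ix_j''$. For $|k|\le1$ write
\[
A+bkC=i\Omega\mathsf D+\mathsf B+\mathsf O .
\]
Here $\mathsf D=\diag(jI)$, the matrix $\mathsf B$ is block diagonal with the blocks above, and $\mathsf O$ has zero diagonal blocks. Solve $i(\mathsf D\mathsf S-\mathsf S\mathsf D)=-\mathsf O$ blockwise. The norms of $\mathsf D,\mathsf B,\mathsf O,\mathsf S$ are polynomially bounded. The similarity $I+\mathsf S/\Omega$ carries every matrix within $1/\Omega$ of $A+bkC$ to $i\Omega\mathsf D+\mathsf B+O(\mathrm{poly}/\Omega)$.

The blocks have size at most three. So the resolvent of $i\Omega\mathsf D+\mathsf B$ is polynomially bounded outside the $\alpha/10$-neighbourhood of its spectrum. Take $\Omega$ to be a sufficiently large polynomial in $J$. Then each component of that neighbourhood consists of at most three discs, and it keeps its number of eigenvalues under the perturbation. Thus, in the satisfiable case, $A+bkC$ is Hurwitz for some $|k|\le1$. In the unsatisfiable case, no matrix within $1/\Omega$ of any such $A+bkC$ is Hurwitz.

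Consider the game
\[
\dot X=AX+u_1+bu_2,\qquad M[z]=u_2^2-|CX|^2-\eps^2|u_1|^2 .
\]
If $|k|\le1$ and $A+bkC$ is Hurwitz, then $L=kC$ is admissible by Lemma \ref{lem:std}(b),(c). Conversely, let $L$ be admissible. The inequality of Lemma \ref{lem:std}(c) at $\omega=0$ gives
\[
|Lx|^2\le|Cx|^2+\eps^2|(A+bL)x|^2\qquad\text{for all }x .
\]
Hence $L=kC+\eps k'(A+bL)$ with $|k|,|k'|\le1$. If $\eps|b|\le1/2$, it follows that $\|A+bL\|\le2\|A+bkC\|$. A suitable inverse polynomial $\eps$ then gives $\|bL-bkC\|\le1/\Omega$. Since $A+bL$ is Hurwitz, the formula is satisfiable.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BLP} L. Baratchart, J. Leblond and J. R. Partington. Hardy approximation to $L^\infty$ functions on subsets of the circle. \emph{Constr. Approx.} 12 (1996).
\bibitem{BT} V. Blondel and J. N. Tsitsiklis. NP-hardness of some linear control design problems. \emph{SIAM J. Control Optim.} 35 (1997).
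\bibitem{BES} W. A. van den Broek, J. C. Engwerda and J. M. Schumacher. Robust equilibria in indefinite linear-quadratic differential games. \emph{J. Optim. Theory Appl.} 119 (2003).
\bibitem{Col} G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. \emph{Lecture Notes in Comput. Sci.} 33, Springer, 1975.
\bibitem{Damm} T. Damm. \emph{Rational Matrix Equations in Stochastic Control}. Springer, 2004.
\bibitem{DI} V. Dragan and I. G. Ivanov. Computation of the stabilizing solution of game theoretic Riccati equation arising in stochastic $H_\infty$ control problems. \emph{Numer. Algorithms} 57 (2011).
\bibitem{DMS} V. Dragan, T. Morozan and A.-M. Stoica. \emph{Mathematical Methods in Robust Control of Linear Stochastic Systems}. 2nd ed., Springer, 2013.
\bibitem{Fr} B. A. Francis. \emph{A Course in $H_\infty$ Control Theory}. Springer, 1987.
\bibitem{Hel} A. Helmersson. IQC synthesis based on inertia constraints. \emph{Proc. 14th IFAC World Congress}, 1999.
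\bibitem{HP} D. Hinrichsen and A. J. Pritchard. Stochastic $H^\infty$. \emph{SIAM J. Control Optim.} 36 (1998).
\bibitem{KPR} P. P. Khargonekar, I. R. Petersen and M. A. Rotea. $H_\infty$-optimal control with state-feedback. \emph{IEEE Trans. Automat. Control} 33 (1988).
\bibitem{LFAR} A. Lanzon, Y. Feng, B. D. O. Anderson and M. Rotkowitz. Computing the positive stabilizing solution to algebraic Riccati equations with an indefinite quadratic term via a recursive method. \emph{IEEE Trans. Automat. Control} 53 (2008).
\bibitem{LSY} X. Li, J. Shi and J. Yong. Mean-field linear-quadratic stochastic differential games in an infinite horizon. \emph{ESAIM Control Optim. Calc. Var.} 27 (2021).
\bibitem{Meg} A. Megretski. KYP lemma for non-strict inequalities and the associated minimax theorem. arXiv:1008.2552.
\bibitem{SGC} C. Scherer, P. Gahinet and M. Chilali. Multiobjective output-feedback control via LMI optimization. \emph{IEEE Trans. Automat. Control} 42 (1997).
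\bibitem{SYZ} J. Sun, J. Yong and S. Zhang. Linear quadratic stochastic two-person zero-sum differential games in an infinite horizon. \emph{ESAIM Control Optim. Calc. Var.} 22 (2016).
\bibitem{W25} Y. Wang. A nested iterative algorithm for zero-sum linear-quadratic stochastic differential games in an infinite horizon. arXiv:2511.01538.
\bibitem{W26} Y. Wang. An iterative computational framework for infinite-horizon mean-field linear-quadratic zero-sum stochastic differential games. arXiv:2606.08145.
\end{thebibliography}

\end{document}
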